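# On the hardness of approximating the handicap of a sufficient matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** The handicap of a sufficient matrix governs the iteration bounds of interior point methods for the linear complementarity problem. De Klerk and E.-Nagy showed that it can be as large as $2^{2n-8}-1/4$ for an $n\times n$ matrix with entries $0,\pm1$. We show that much larger values occur and cannot be detected efficiently unless P = NP. Among sufficient matrices with entries $0,\pm1$, it is NP-hard to distinguish those with handicap at most $10^5$ from those whose handicap is at least $(n/9)^n$ after every positive diagonal rescaling. This is optimal up to a factor $2^{O(n)}$. For integer $\mathcal P$-matrices of bit size $L$ we obtain the gap $2^{-L/7}$ versus $2^{L/4}$. We also prove unconditional lower bounds for the semidefinite programming hierarchy of de Klerk and E.-Nagy.

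**Keywords** Handicap · Sufficient matrix · Linear complementarity problem · Hardness of approximation · Semidefinite programming

**Mathematics Subject Classification** 90C33 · 68Q17 · 90C22

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ with
$$s=Mx+q,\qquad x,s\ge 0,\qquad x\circ s=0,$$
where $\circ$ is the entrywise product. The analysis of interior point methods for this problem, begun by Kojima et al. [12], uses a measure of how far $M$ is from being positive semidefinite. We call the entries of $x\circ Mx$ the *products* of $x$, and write $P_M(x)$ for the sum of the positive ones.

**Definition 1** Let $\kappa\ge0$. The matrix $M$ belongs to $\mathcal P_*(\kappa)$ if
$$x^TMx+4\kappa P_M(x)\ge0\qquad\text{for all }x\in\mathbb R^n .$$
The *handicap* $\hat\kappa(M)$ is the infimum of such $\kappa$. The *optimized handicap* [4] is
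$$\hat\kappa^*(M):=\inf\{\hat\kappa(DM): D\text{ positive diagonal}\}\le\hat\kappa(M).$$

Matrices of finite handicap are called sufficient. For these, the LCP can be solved in time polynomial in the input size and $\hat\kappa(M)$ [12], and even in the input size and $\hat\kappa^*(M)$ [4].

De Klerk and E.-Nagy [3] proved that the first bound is not polynomial in the input size alone. They showed that the lower triangular matrix with $1$ on the diagonal and $-1$ below it has handicap at least $2^{2n-8}-1/4$. This matrix is easy to recognize, however, and its optimized handicap is zero [4]. E.-Nagy and Végh [4] gave $3\times3$ matrices with large entries and large optimized handicap. They also proved a conjecture of [3] by showing that $\hat\kappa(M)\le2^{O(L)}$ for sufficient matrices of bit size $L$.

Much less is known about detecting a large handicap. Ma, Végh and Vladu [16] showed that it is NP-hard to approximate $1+4\hat\kappa(M)$ within a factor better than $17/16$, even for triangular $\mathcal P$-matrices. They asked whether $\log(2+\hat\kappa(M))$ is hard to approximate as well. The hardness of computing $\hat\kappa^*$ was suggested, but not proved, in [4].

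In this paper we strengthen the lower bound of [3] and answer both questions.

- For sufficient matrices with entries $0,\pm1$, it is NP-hard to distinguish $\hat\kappa\le10^5$ from $\hat\kappa^*\ge(n/9)^n$ (Theorem 2, our main result). No such matrix has handicap above $n^{n+1}/16$ (Theorem 3).
- For integer $\mathcal P$-matrices of bit size $L$, it is NP-hard to distinguish $\hat\kappa\le2^{-L/7}$ from $\hat\kappa^*\ge2^{L/4}$ (Theorem 1).
- The semidefinite programming (SDP) hierarchy of [3] may need order linear in $n$ to give any finite bound for a $\mathcal P$-matrix of arbitrarily small handicap. For one sufficient $4\times4$ matrix it never gives a finite bound (Theorem 4).

Thus, unless P = NP, no polynomial-time algorithm can improve substantially in the worst case on the a priori upper bounds. Our results concern the handicap only. The complexity of the LCP with sufficient matrices remains open.

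### 1.1 Outline of the paper

Section 2 collects the background. In Sect. 3 we turn a positive semidefinite matrix into a sufficient matrix whose handicap we can estimate from both sides. We apply this to $\mathcal P$-matrices in Sect. 4 and to matrices with entries $0,\pm1$ in Sect. 5. Section 6 deals with the SDP hierarchy.

### 1.2 Notation

The all-ones vector is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. We write $H_{\mathcal T\mathcal T}$ for the principal submatrix of $H$ on the index set $\mathcal T$. When the coordinates of $x$ have names, we also use these names as indices. Thus $(Hx)_u$ is the part of $Hx$ in the positions where $x$ holds $u$. The bit size of an integer matrix is $L(M)=\sum_{i,j}\big(1+\lceil\log_2(|M_{ij}|+1)\rceil\big)$.

## 2 A review of matrix classes and complexity results

### 2.1 Matrix classes

A matrix $H$, not necessarily symmetric, is *positive semidefinite* (PSD) if $x^THx\ge0$ for all $x$. A *$\mathcal P$-matrix* has positive principal minors. Equivalently, $x\circ Mx\le0$ implies $x=0$ [5]. A matrix is *column sufficient* if $x\circ Mx\le0$ implies $x\circ Mx=0$, and *sufficient* if both it and its transpose are column sufficient.

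The sufficient matrices are exactly those of finite handicap [7, 12, 19]. They include the $\mathcal P$-matrices, and their principal minors are nonnegative [12].

### 2.2 Complexity of the handicap

Recognizing column sufficient matrices is co-NP-complete [17], and so is recognizing sufficient matrices [16]. The conditional hardness result for the handicap in [3, Theorem 3] relies on inputs that are not sufficient. In contrast, every matrix produced by our reductions is sufficient. Exponential inapproximability is known for some other condition measures, such as the smallest nonzero subdeterminant [11] and the Dikin–Stewart–Todd measure [18].

We reduce from the system
$$Az=c,\qquad z\in\{0,1\}^m, \tag{1}$$
where $A\in\mathbb Z^{m\times m}$ and $c\in\mathbb Z^m$. Deciding its feasibility is NP-complete for $0/1$ data, since it contains exact cover [10]. By padding with zero rows and columns we may assume that $m$ is large.

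We say that it is *NP-hard to distinguish* two properties if a polynomial-time map sends the infeasible $0/1$ instances of (1) to matrices with the first property, and the feasible ones to matrices with the second.

**Lemma 1** *Let (1) be infeasible, with all entries of $A$ and $c$ in $\{0,\dots,m\}$. If $u,v\in\mathbb R^m$ and $w,\eta\in\mathbb R$ satisfy*
$$\|u+v-we\|_\infty\le\eta,\qquad \|Au-wc\|_\infty\le\eta,\qquad \min\{|u_i|,|v_i|\}\le\eta\quad\forall i,$$
*then $|w|\le3m^2\eta$.*

*Proof* Put $z_i=0$ if $|u_i|\le\eta$, and $z_i=1$ otherwise. Then $\|u-wz\|_\infty\le2\eta$. Since $Az-c$ is a nonzero integer vector, $|w|\le\|wAz-wc\|_\infty\le2m^2\eta+\eta$. □

The last hypothesis will be checked by the following observation on real numbers:
$$|u_i(v_i+\xi)|\le1\quad\Longrightarrow\quad\min\{|u_i|,|v_i|\}\le1+|\xi|. \tag{2}$$

## 3 From a positive semidefinite matrix to a sufficient matrix

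Let $H$ be a PSD matrix with a distinguished index $p$. Write $H=Q+S$, with $Q$ symmetric and $S$ skew-symmetric, and put
$$Q(x):=x^THx,\qquad E(x):=\|x\circ Hx\|_1 .$$
The products of $x$ have the nonnegative sum $Q(x)$, so
$$0\le Q(x)\le E(x)\le2P_H(x).$$
Define
$$\gamma(H):=\sup\{x_p^2: E(x)\le1\}.$$
If $\gamma(H)$ is finite, then $x_p^2\le\gamma(H)E(x)$ for all $x$, by homogeneity.

We add six coordinates $a=(a_1,a_2,a_3)$ and $b=(b_1,b_2,b_3)$, which form two directed cycles through $p$. With the convention $a_0=b_0=x_p$, define the matrix $\widehat H$ by
$$\widehat H\begin{pmatrix}x\\a\\b\end{pmatrix}=\begin{pmatrix}Hx+(a_3+b_3)e_p\\(a_j-a_{j-1})_{j=1}^3\\(b_j-b_{j-1})_{j=1}^3\end{pmatrix}. \tag{3}$$
All new entries are $0$ or $\pm1$. Cyclic patterns were also used to obstruct rescaling in the $3\times3$ examples of [3, Sect. 6.1] and [4, Proposition 1.6].

**Lemma 2** *If $\gamma:=\gamma(H)$ is finite, then $\hat\kappa(\widehat H)\le2\gamma+72\gamma^2$. If, in addition, $H$ is a $\mathcal P$-matrix, then so is $\widehat H$.*

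*Proof* Fix $\hat x=(x,a,b)$ and let $\pi:=P_{\widehat H}(\hat x)^{1/2}$. Since $a_j(a_j-a_{j-1})\le\pi^2$, the number $a_j$ lies within distance $\pi$ of the segment between $0$ and $a_{j-1}$. By induction, $a_j$ lies within distance $j\pi$ of the segment between $0$ and $x_p$. Hence $x_pa_3\ge-3\pi|x_p|$, and the same holds for $b_3$.

The products of $x$ for $H$ agree with the corresponding products of $\hat x$ for $\widehat H$, except for the term $x_p(a_3+b_3)$ at $p$. Therefore $P_H(x)\le\pi^2+6\pi|x_p|$, and
$$x_p^2\le\gamma E(x)\le2\gamma\pi^2+12\gamma\pi|x_p|\le2\gamma\pi^2+72\gamma^2\pi^2+\tfrac12x_p^2 .$$
This gives $x_p^2\le2(2\gamma+72\gamma^2)\pi^2$. Next,
$$a_0a_3+\sum_{j=1}^3a_j(a_j-a_{j-1})=\tfrac12\sum_{j=1}^3(a_j-a_{j-1})^2+\tfrac12(a_0+a_3)^2-a_0^2\ge-x_p^2,$$
and likewise for $b$. Consequently
$$\hat x^T\widehat H\hat x\ge-2x_p^2\ge-4(2\gamma+72\gamma^2)\pi^2,$$
which is the first claim.

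If $\pi=0$, the estimates above give $x_p=0$ and $a=b=0$, so that $x\circ Hx\le0$. When $H$ is a $\mathcal P$-matrix, this forces $x=0$. □

**Lemma 3** *Let $\gamma(H)$ be finite, and let $x$ satisfy $x_p=1$ and $x\circ Sx=0$. Then $Q(x)>0$ and*
$$1+4\hat\kappa^*(\widehat H)\ge\frac1{4Q(x)^2}.$$

*Proof* Let $\mathcal T$ be the support of $x$, so that $p\in\mathcal T$ and $(Sx)_{\mathcal T}=0$.

Suppose that $y$ is supported on $\mathcal T$ and $(H^Ty)_{\mathcal T}=0$. Then $Q(y)=0$, so $Qy=0$ and $Hy=-H^Ty$. It follows that $E(y)=0$, and hence $y_p=0$. Thus $(e_p)_{\mathcal T}$ is orthogonal to the kernel of $H_{\mathcal T\mathcal T}^T$. So there is a vector $\xi$ supported on $\mathcal T$ with $(H\xi)_{\mathcal T}=(e_p)_{\mathcal T}$.

We have $Q(\xi)=\xi_p$ and $x^TS\xi=-\xi^TSx=0$. By the Cauchy–Schwarz inequality,
$$1=x^TH\xi=x^TQ\xi\le\sqrt{Q(x)\,\xi_p}.$$
Hence $g:=1/\xi_p$ satisfies $0<g\le Q(x)$. The vector $g\xi$ has $p$th entry $1$. Its only nonzero product for $H$ is at $p$, and equals $g$.

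Extend $g\xi$ by $a=(0,-g,-g)$ and $b=(1,\tfrac12,0)$. By (3), the only nonzero products for $\widehat H$ are $g^2$ at $a_2$ and $-\tfrac14$ at $b_2$. Exchanging $a$ and $b$ gives a vector with these two products exchanged. If a positive diagonal matrix $D$ has entries $d,d'$ at $a_2,b_2$, the two vectors show that
$$1+4\hat\kappa(D\widehat H)\ge\frac{\max\{d/d',\,d'/d\}}{4g^2}\ge\frac1{4Q(x)^2}.\qquad\square$$

## 4 How well can $\hat\kappa(M)$ be approximated in terms of $L(M)$?

Take an instance of (1) with entries in $\{0,\dots,m\}$, an integer $h\ge1$, and $\theta\in\{0,1\}$. The value $\theta=0$ is needed only in Sect. 6. For $x=(x_p,w,\tau,u,v)\in\mathbb R^{3+2m}$ let
$$Q(x)=(w-hx_p)^2+(\theta w-h^2\tau)^2+\tau^2+\|u+v-we\|^2+\|Au-wc\|^2. \tag{4}$$
Define $S$ by $(Sx)_u=v$ and $(Sx)_v=-u$, all other entries of $Sx$ being zero. Then $H=Q+S$ is an integer PSD matrix, and $\widehat H$ has order $2m+9$.

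**Lemma 4** *If (1) is infeasible, then $\gamma(H)\le100m^8/h^2$. If (1) is infeasible or $\theta=1$, then $\gamma(H)$ is finite and $H$ is a $\mathcal P$-matrix.*

*Proof* Let $E(x)\le1$. Then $Q(x)\le 1$, so every linear form that is squared in (4) has absolute value at most $1$. If $\theta=1$, it follows that $|w|\le h^2+1$.

Suppose instead that (1) is infeasible. We have
$$(Hx)_u=v+(u+v-we)+A^T(Au-wc).$$
By (2), $\min\{|u_i|,|v_i|\}\le2+m^2\le3m^2$ for all $i$. Lemma 1 now gives $|w|\le9m^4$. Since $|x_p|\le(|w|+1)/h$, the claims on $\gamma(H)$ follow.

Finally, let $x\circ Hx\le0$. Since $H$ is PSD, $E(x)=Q(x)=0$. In both cases $w$ is bounded on $\{E\le1\}$, so $w=0$ by homogeneity. Then (4) gives $x_p=\tau=0$ and $u=-v$. Moreover $Qx=0$, so $u\circ v=u\circ(Hx)_u=0$. Hence $x=0$. □

**Theorem 1** *For integer $\mathcal P$-matrices $M$ of bit size $L$, it is NP-hard to distinguish*
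$$\hat\kappa(M)\le2^{-L/7}\qquad\text{from}\qquad\hat\kappa^*(M)\ge2^{L/4}.$$

*Proof* Take $0/1$ data, $\theta=1$, $h=2^{m^3}$ and $M=\widehat H$. By Lemmas 2 and 4, $M$ is a $\mathcal P$-matrix. The entries that depend on $h$ are $h^2$ and $h^4+1$, once each, and $-h$ and $-h^2$, twice each. All other entries are $O(m)$. Therefore
$$L=12m^3+O(m^2\log m).$$

If (1) is infeasible, the same lemmas give
$$\hat\kappa(M)=O(m^8/h^2)=2^{-(1/6-o(1))L}.$$

If $z$ solves (1), take
$$x_p=1,\quad w=h,\quad\tau=1/h,\quad u=hz,\quad v=h(e-z).$$
Then $x\circ Sx=0$ and $Q(x)=h^{-2}$. By Lemma 3,
$$1+4\hat\kappa^*(M)\ge h^4/4=2^{(1/3-o(1))L}.$$
Both bounds of the theorem follow for large $m$. □

A *$\rho$-approximation* of a positive quantity $f$ is a number in $[f,\rho f]$. Theorem 1 has the following immediate consequences.

**Corollary 1** *Let the input be an integer matrix of bit size $L$ that is promised to be a $\mathcal P$-matrix.*

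1. *It is NP-hard to compute a $2^{L/5}$-approximation of $1+\hat\kappa(M)$, or an $(L/8)$-approximation of $\log_2(2+\hat\kappa(M))$.*
2. *For every fixed $\kappa>0$, it is co-NP-hard to decide whether $\hat\kappa(M)\le\kappa$.*

*Both statements also hold for $\hat\kappa^*$.*

Part 1 answers the question of [16]. Apart from the constants $5$ and $8$ it is best possible, because $\hat\kappa(M)\le2^{O(L)}$ [4, Theorem 1.2]. In part 2, the case $\kappa=0$ is just a test of positive semidefiniteness for $\hat\kappa$, so the condition $\kappa>0$ is needed.

## 5 How large can the handicap be when all entries are $0,\pm1$?

The construction of Sect. 4 stores large numbers in single entries. We now replace them by a linear system with coefficients $0,\pm1$, and enforce this system by skew-symmetric blocks. Throughout this section $A$ and $c$ have entries $0,1$.

### 5.1 A linear system with a large ratio

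The next lemma is a variant of the Fourier construction of Håstad [8] and of Alon and Vũ [2]. Allowing three values for the entries makes the proof short.

**Lemma 5** *Let $k=2^d\ge2$. In time polynomial in $k$ one can construct $W\in\{0,\pm1\}^{(k-1)\times k}$ and $f\in\{\pm1\}^k$ such that the kernel of $W$ is spanned by a vector $\bar\omega$ with*
$$e^T\bar\omega=1,\qquad|f^T\bar\omega|\ge(k/4)^{k/2}.$$

*Proof* Index the coordinates by the subsets of $\{1,\dots,d\}$. List these subsets as $\mathcal J_0=\emptyset,\mathcal J_1,\dots,\mathcal J_{k-1}$ in order of nondecreasing size. The vectors $\chi_{\mathcal J}$ with entries $\chi_{\mathcal J}(\mathcal K)=(-1)^{|\mathcal J\cap\mathcal K|}$ form an orthogonal basis, and $\chi_\emptyset=e$. The vector
$$\psi_{\mathcal J}:=2^{-|\mathcal J|}\sum_{\mathcal J'\subseteq\mathcal J}\chi_{\mathcal J'}$$
is the indicator of the sets disjoint from $\mathcal J$.

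For $1\le i\le k-1$, let row $i$ of $W$ be $\psi_{\mathcal J_i}-\tfrac12(e+\sigma_i\chi_{\mathcal J_{i-1}})$, with a sign $\sigma_i$ to be chosen. This row is a difference of two $0/1$ vectors. In the coordinates $y_{\mathcal J}=\chi_{\mathcal J}^T\omega$, equation $i$ of $W\omega=0$ reads
$$y_{\mathcal J_i}=\sigma_i2^{|\mathcal J_i|-1}y_{\mathcal J_{i-1}}+\Big(2^{|\mathcal J_i|-1}y_\emptyset-\sum_{\mathcal J'\subsetneq\mathcal J_i}y_{\mathcal J'}\Big).$$
Only earlier sets occur on the right. Hence the kernel is one-dimensional and is parametrized by $y_\emptyset$.

Set $y_\emptyset=1$. Choose the $\sigma_i$ in turn so that the two terms on the right do not have opposite signs. Then $|y_{\mathcal J_i}|\ge2^{|\mathcal J_i|-1}|y_{\mathcal J_{i-1}}|$, and so
$$|y_{\mathcal J_{k-1}}|\ge2^{dk/2-(k-1)}\ge(k/4)^{k/2}.$$
Take $f=\chi_{\mathcal J_{k-1}}$. All the $y_{\mathcal J}$ are integers of absolute value at most $(2k)^k$, so the construction takes polynomial time. □

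We will need a system whose columns sum to zero. The following lemma achieves this with few extra rows and columns.

**Lemma 6** *Let $F\in\{0,\pm1\}^{r_0\times s_0}$ and $\rho=\lceil(3r_0^2s_0)^{1/4}\rceil$. In polynomial time one can construct $F'\in\{0,\pm1\}^{(r_0+\rho)\times(s_0+\rho-1)}$ with the following properties.*

1. *$e^TF'=0$.*
2. *The first $r_0$ rows of $F'$ are, up to sign, the rows of $F$ padded with zeros.*
3. *Every vector in $\ker F$ extends to a vector in $\ker F'$.*

*Proof* Multiply the rows of $F$ by independent uniform signs, and let $g$ be the row vector of column sums. The expectation of $\sum_jg_j^4$ is at most $3r_0^2s_0$.

We fix the signs by the method of conditional expectations [1]. This takes polynomial time: if column $j$ has partial sum $\beta$ and $\nu$ nonzero entries remain, the conditional expectation of $g_j^4$ is $\beta^4+6\beta^2\nu+3\nu^2-2\nu$. We obtain signs with $\|g\|_\infty\le\rho$.

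Write $-g=f_1+\dots+f_\rho$, where the $f_l$ are rows with entries $0,\pm1$. To the signed system in the unknown $y$, append the equations
$$f_ly+t_l-t_{l-1}=0\qquad(l=1,\dots,\rho),$$
where $t_1,\dots,t_{\rho-1}$ are new unknowns and $t_0=t_\rho=0$. All column sums now vanish. If $Fy=0$, then $gy=0$, so $t_l=-(f_1+\dots+f_l)y$ solves the new equations. □

Let $k\ge m$ be a power of two, $k\ge 2$, and let $F$ be the matrix of the following system in $(w,\tau,u,v,\omega)\in\mathbb R^{2+2m+k}$:
$$u+v-we=0,\quad Au-wc=0,\quad W\omega=0,\quad f^T\omega-w=0,\quad e^T\omega-\tau=0. \tag{5}$$
Put $\Lambda:=f^T\bar\omega$. Every solution of (5) satisfies $w=\Lambda\tau$. Hence the linear form $w-\Lambda\tau$ is a linear combination of the rows of $F$.

Apply Lemma 6 to $F$, which has $2m+k+1$ rows. The result $F'$ is a square matrix of order $r-2$, where
$$r:=2m+k+3+\rho=k+2m+O(k^{3/4}).$$
From now on $y\in\mathbb R^{r-2}$ denotes the full vector of unknowns of $F'$. It contains $w,\tau,u,v,\omega$.

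### 5.2 The matrix

Define three matrices with entries $0,\pm1$.

- The matrix $R$ acts on $\lambda\in\mathbb R^r$ by
$$(R\lambda)_1=\lambda_1,\qquad(R\lambda)_i=\lambda_i-\lambda_{i-1}\quad(1<i<r),\qquad(R\lambda)_r=\lambda_r-\lambda_{r-1}-\lambda_1 .$$
Note that $Re=e_1-e_r$.
- The matrix $B$ is given by $By=(-w,\;F'y,\;w)\in\mathbb R^r$. Note that $B^Te=0$.
- The matrix $G$ is given by $(Gy)_u=v$, $(Gy)_v=-u$ and $(Gy)_\tau=\tau$, all other entries of $Gy$ being zero.

Let $\ell$ be the least integer with $2^\ell>3r^4$. The vector $x$ consists of $\lambda$, $y$, and five further coordinates $\mu_j,\alpha_j,\beta_j,\delta_j,\zeta_j$ for each $j=1,\dots,\ell$. We use the conventions $\mu_{\ell+1}:=\lambda_1$ and $\beta_0=\delta_0:=0$. Define $H$ by
$$
\begin{aligned}
(Hx)_{\mu_j}&=\mu_j-\zeta_j+\beta_{j-1}-\delta_{j-1},\\
(Hx)_{\alpha_j}&=\alpha_j-\mu_j-\beta_j+\zeta_j,\\
(Hx)_{\beta_j}&=\beta_j+\zeta_j-\mu_{j+1},\\
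(Hx)_{\delta_j}&=\delta_j-\mu_j-\beta_j-\zeta_j+\mu_{j+1},\\
(Hx)_{\zeta_j}&=\mu_j-\alpha_j-\beta_j+\delta_j,\\
(Hx)_{\lambda}&=R\lambda+By+(\beta_\ell-\delta_\ell)e_1,\\
(Hx)_{y}&=Gy-B^T\lambda .
\end{aligned}\tag{6}
$$
The distinguished coordinate is $x_p=\mu_1$. All entries of $H$ are $0,\pm1$.

The terms involving $\zeta_j$ or $B$, the terms linking $\beta_j,\delta_j$ to $\mu_{j+1}$, and those linking $u$ to $v$ are skew-symmetric. What remains is
$$Q(x)=\tau^2+\tfrac12\sum_{j=1}^\ell\big[(\mu_j-\alpha_j)^2+(\alpha_j-\beta_j)^2+(\beta_j-\delta_j)^2+(\delta_j-\mu_j)^2\big]+\tfrac12\sum_{i=1}^r(\lambda_i-\lambda_{i+1})^2, \tag{7}$$
where $\lambda_{r+1}:=\lambda_1$. In particular, $H$ is PSD.

The idea is as follows. If all products are small, then (7) makes $x$ nearly constant on each of the $\ell+1$ cycles. If that constant is large, the corresponding entries of $Hx$ must be small. This forces each stage $j$ to double the constant, and it forces $y$ to nearly solve (5).

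**Lemma 7** *The value $\gamma(H)$ is finite. If (1) is infeasible, then $\gamma(H)\le25$.*

*Proof* Let $E(x)\le1$. Then $Q(x)\le1$, and every product has absolute value at most $1$. From (7) we get:

- $|\tau|\le1$;
- neighbours on any of the cycles differ by at most $\sqrt2<3/2$;
- $|\mu_j-\beta_j|\le\sqrt2$, because it is at most half the sum of the four absolute differences on its cycle;
- $|\lambda_i-\lambda_1|\le\sqrt{2r}\le r$ for all $i$.

*The doubling stages.* Suppose that $|\mu_j|\ge5$ for some $j\le\ell$. Then $|\beta_j|\ge7/2$, so
$$|(Hx)_{\mu_j}|+|(Hx)_{\beta_j}|\le\tfrac15+\tfrac27\le1 .$$
By (6),
$$(Hx)_{\mu_j}+(Hx)_{\beta_j}=(2\mu_j-\mu_{j+1})+(\beta_j-\mu_j)+(\beta_{j-1}-\delta_{j-1}).$$
Hence $|2\mu_j-\mu_{j+1}|\le4$, and therefore $|\mu_{j+1}|-4\ge2(|\mu_j|-4)$. By induction,
$$|\mu_1|\ge5\quad\Longrightarrow\quad|\lambda_1|\ge2^\ell(|\mu_1|-4). \tag{8}$$

*The long cycle.* Suppose that $|\lambda_1|\ge r+1$. Then $|\lambda_i|\ge1$, and so $|(Hx)_{\lambda_i}|\le1$, for every $i$. The cases $i=1$ and $1<i<r$ give, respectively,
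$$|\lambda_1-w|\le3,\qquad\|F'y\|_\infty\le3. \tag{9}$$
Recall that $w-\Lambda\tau$ is a fixed linear combination of the rows of $F$, and that $|\tau|\le1$. So (9) bounds $|w|$, and then $|\lambda_1|$, by a number that does not depend on $x$. Thus $\lambda_1$ is bounded on $\{E\le1\}$, and (8) shows that $\gamma(H)$ is finite.

Now let (1) be infeasible, and suppose again that $|\lambda_1|\ge r+1$. Since $B^Te=0$,
$$\|B^T\lambda\|_\infty=\|B^T(\lambda-\lambda_1e)\|_\infty\le r^2 .$$
We have $(Hx)_u=v-(B^T\lambda)_u$, so (2) gives $\min\{|u_i|,|v_i|\}\le r^2+1$ for all $i$. Together with (9), this lets us apply Lemma 1 with $\eta=r^2+1$. As $r\ge2m$, we obtain
$$|\lambda_1|\le3m^2(r^2+1)+3\le3r^4 .$$
The bound $|\lambda_1|\le3r^4$ also holds when $|\lambda_1|<r+1$. Hence $|\lambda_1|<2^\ell$ in all cases, and (8) implies $|\mu_1|<5$. □

**Lemma 8** *If (1) is feasible, then $1+4\hat\kappa^*(\widehat H)\ge\tfrac14\,16^{-\ell}(k/4)^{2k}$.*

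*Proof* Let $z$ solve (1). Give all five coordinates of stage $j$ the value $2^{j-1}$, and set
$$\lambda=2^\ell e,\quad w=2^\ell,\quad u=wz,\quad v=w(e-z),\quad\tau=w/\Lambda,\quad\omega=\tau\bar\omega .$$
These values solve (5), so by Lemma 6 they extend to a vector $y$ with $F'y=0$. Then $R\lambda+By=0$ and $B^T\lambda=0$.

Substituting in (6), we see that $Hx$ vanishes except for $(Hx)_u=v$, $(Hx)_v=-u$ and $(Hx)_\tau=\tau$. By (7), $Qx=\tau e_\tau$. Hence $x\circ Sx=0$. Moreover $x_p=1$ and
$$Q(x)=\tau^2\le4^\ell(k/4)^{-k}.$$
Since $\gamma(H)$ is finite, Lemma 3 applies and gives the claim. □

We can now prove the main result.

**Theorem 2** *For sufficient matrices $M\in\{0,\pm1\}^{n\times n}$, it is NP-hard to distinguish*
$$\hat\kappa(M)\le10^5\qquad\text{from}\qquad\hat\kappa^*(M)\ge(n/9)^n .$$
*In particular, for infinitely many $n$ there is such a matrix with $\hat\kappa^*(M)\ge(n/9)^n$.*

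*Proof* Let $k$ be the least power of two with $k\ge m^2$, and let $M=\widehat H$. This matrix has entries $0,\pm1$ and can be constructed in polynomial time. It is sufficient by Lemmas 2 and 7. Its order is
$$n=2r+5\ell+4=2k+4m+O(k^{3/4})=2k+O(k^{3/4}).$$

If (1) is infeasible, then $\hat\kappa(M)\le2\cdot25+72\cdot25^2<10^5$.

If (1) is feasible, then Lemma 8 and $2^\ell\le6r^4$ give
$$1+4\hat\kappa^*(M)\ge(k/4)^{2k}\,k^{-O(1)}.$$
On the other hand,
$$(n/9)^n=(2k/9)^{2k}\,2^{O(k^{3/4}\log k)} .$$
Since $1/4>2/9$, we have $\hat\kappa^*(M)\ge(n/9)^n$ for large $m$. The last assertion follows by taking $A=0$ and $c=0$. □

**Remark 1** Fix $0<\varepsilon<1$, and take instead the least power of two $k\ge4m/\varepsilon$. Then $n=O(m)$ and $n\le(1+\varepsilon/2+o(1))\,2k$. For large $m$, Lemma 8 gives $\hat\kappa^*(M)\ge n^{(1-\varepsilon)n}$ in the feasible case. The standard reduction from 3-SAT to (1), through one-in-three satisfiability, has linear size. So, by the sparsification lemma [9], the exponential time hypothesis rules out distinguishing $\hat\kappa\le10^5$ from $\hat\kappa^*\ge n^{(1-\varepsilon)n}$ in time $2^{o(n)}$.

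**Remark 2** The matrices of Theorem 2 have zeros on the diagonal, so they are not $\mathcal P$-matrices. In both Theorems 1 and 2, the matrix becomes PSD when $2$ is added to the single entry $M_{pp}$, as the proof of Lemma 2 shows.

### 5.3 A matching upper bound

For entries $0,\pm1$, the estimate $2^{O(L)}$ of [4] reads $2^{O(n^2)}$. To see that Theorem 2 is nearly optimal we need a finer estimate. Its proof uses the matrix $Z$ below, whose norm is studied in detail in [16, Theorem 1.1].

**Theorem 3** *Let $M\in\mathbb Z^{n\times n}$ be sufficient, with $n\ge2$. If its minors of orders $1,\dots,n-1$ have absolute value at most $\Delta$, then $\hat\kappa(M)\le n^2\Delta^2/16$. In particular, $\hat\kappa(M)\le n^{n+1}/16$ if the entries are $0,\pm1$.*

*Proof* Let $\kappa=\hat\kappa(M)$, let $D=\operatorname{diag}(d)$ be positive, and put $y=(M+D)x$. Then $x_i(Mx)_i=x_iy_i-d_ix_i^2\le y_i^2/(4d_i)$. Hence
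$$\|D^{1/2}x\|^2=x^Ty-x^TMx\le\|D^{1/2}x\|\,\|D^{-1/2}y\|+\kappa\|D^{-1/2}y\|^2 .$$
It follows that $M+D$ is nonsingular, and that $Z:=D^{1/2}(M+D)^{-1}D^{1/2}$ has spectral norm at most $1+\kappa$.

We claim that $|Z_{ij}|\le\Delta/2$ for $i\ne j$. By Cramer's rule,
$$Z_{ij}=\frac{\sqrt{d_id_j}\,\sum_{\mathcal U}d^{\mathcal U}c_{\mathcal U}}{\sum_{\mathcal U}d^{\mathcal U}\phi_{\mathcal U}(d_i,d_j)} .$$
Here $\mathcal U$ runs over the subsets of $\{1,\dots,n\}\setminus\{i,j\}$, and $d^{\mathcal U}=\prod_{l\in\mathcal U}d_l$. Each $c_{\mathcal U}$ is, up to sign, a minor of $M$ of order $n-1-|\mathcal U|$. Each denominator term has the form
$$\phi_{\mathcal U}=\phi_0+\phi_1d_i+\phi_2d_j+\phi_3d_id_j ,$$
where the coefficients are principal minors of $M$, and hence nonnegative integers. It suffices to show that
$$2\sqrt{d_id_j}\,|c_{\mathcal U}|\le\Delta\,\phi_{\mathcal U}\qquad\text{for every }\mathcal U .$$

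If $\phi_0\phi_3>0$ or $\phi_1\phi_2>0$, this follows from the arithmetic–geometric mean inequality. Otherwise one of the variables $d_i,d_j$ either divides $\phi_{\mathcal U}$ or does not occur in it. In the inequality $|Z_{ij}|\le1+\kappa$, put $d_l=s$ for $l\in\mathcal U$ and $d_l=1/s$ for the other $l\notin\{i,j\}$. Clear the denominator, divide by $s^{|\mathcal U|}$, and let $s\to\infty$. This gives
$$\sqrt{d_id_j}\,|c_{\mathcal U}|\le(1+\kappa)\phi_{\mathcal U}\qquad\text{for all }d_i,d_j>0 .$$
Letting the variable in question tend to $0$ or to $\infty$, respectively, yields $c_{\mathcal U}=0$. The claim is proved.

Now let $x$ have no zero entry, let $\mathcal N$ be the index set of its negative products, and let $\eta>0$. Choose
$$d_i=-(Mx)_i/x_i\quad(i\in\mathcal N),\qquad d_i=(Mx)_i/x_i+\eta\quad(i\notin\mathcal N).$$
Then $y$ vanishes on $\mathcal N$, and $|y_i|\le2d_i|x_i|$ elsewhere. Therefore $\|D^{-1/2}y\|^2\le4(P_M(x)+\eta\|x\|^2)$.

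We have $D^{1/2}x=ZD^{-1/2}y$. The block of $Z$ with rows in $\mathcal N$ and columns outside $\mathcal N$ has at most $n^2/4$ entries, all off the diagonal. Bounding its norm by the Frobenius norm, we get
$$-\sum_{i\in\mathcal N}x_i(Mx)_i=\sum_{i\in\mathcal N}d_ix_i^2\le\frac{n^2\Delta^2}4\big(P_M(x)+\eta\|x\|^2\big).$$
Let $\eta\to0$. Then $x^TMx\ge-\tfrac14n^2\Delta^2P_M(x)$, and by continuity this holds for all $x$. For entries $0,\pm1$, Hadamard's inequality allows $\Delta^2=n^{n-1}$. □

For sufficient matrices with entries $0,\pm1$, an $n^{n+1}$-approximation of $1+\hat\kappa(M)$ or $1+\hat\kappa^*(M)$ is therefore available without reading the matrix. By Theorem 2, an $(n/10)^n$-approximation is NP-hard.

## 6 Lower bounds for the hierarchy of SDP relaxations

De Klerk and E.-Nagy [3] define $\kappa^{(t)}$ as the infimum of all $\kappa\ge0$ for which there is a polynomial identity in $x,\alpha\in\mathbb R^n$ of the form
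$$x^TMx+4\kappa e^T\alpha=s_0+\sum_{j=1}^n\big(\alpha_j-x_j(Mx)_j\big)s_j+\sum_{j=1}^n\alpha_js_{n+j}+\big(\|M\|_2^2-\|\alpha\|^2\big)s_{2n+1}+(1-\|x\|^2)g .$$
The $s_j$ are sums of squares, $\deg s_0\le2t$, and all other multipliers have degree at most $2t-2$. They prove that $\kappa^{(t)}\ge\hat\kappa(M)$, and that $\kappa^{(t)}\to\hat\kappa(M)$ for $\mathcal P$-matrices.

Setting $\alpha=0$, we see that $\kappa^{(t)}<\infty$ requires an identity
$$\sum_{j=1}^n\big(1+\sigma_j(x)\big)\,x_j(Mx)_j=\sigma_0(x)+(1-\|x\|^2)g(x). \tag{10}$$
Here the $\sigma_j$ are sums of squares, $\deg\sigma_0\le2t$, and the other multipliers have degree at most $2t-2$.

We use the following result of Grigoriev [6] and Laurent [14]; see also [13, Sects. 1.1 and 2.1]. For odd $m\ge3$ there is a linear functional $\mathcal L$ on the polynomials in $z_1,\dots,z_m$ of degree at most $m-1$ such that:

- $\mathcal L(1)=1$, and $\mathcal L(f^2)\ge0$ whenever $\deg f\le(m-1)/2$;
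- $\mathcal L\big((z_i^2-z_i)f\big)=0$ whenever $\deg f\le m-3$;
- $\mathcal L\big((2e^Tz-m)f\big)=0$ whenever $\deg f\le m-2$.

**Theorem 4**

1. *For every odd $m\ge3$ and every $\varepsilon>0$, there is an integer $\mathcal P$-matrix $M$ of order $n=2m+9$ with $\hat\kappa(M)\le\varepsilon$ and $\kappa^{(t)}=\infty$ for all $t\le(n-11)/4$.*
2. *There is a sufficient $4\times4$ matrix with $\kappa^{(t)}=\infty$ for all $t$.*

*Proof* 1. Let (1) consist of the infeasible equation $2e^Tz=m$, padded with zero rows. Take $H$ from Sect. 4 with $\theta=0$, and let $M=\widehat H$. By Lemmas 2 and 4, $M$ is a $\mathcal P$-matrix, and $\hat\kappa(M)\le\varepsilon$ for large $h$.

Consider the vector $\hat x(z)$, affine in $z$, given by
$$x_p=1,\quad w=h,\quad\tau=0,\quad u=hz,\quad v=h(e-z),\quad a=0,\quad b=(1,\tfrac12,0).$$
All linear forms in (4) vanish except one, which equals $h(2e^Tz-m)$. So the entries of $Qx$ are constant multiples of $2e^Tz-m$. The entries of $x\circ Sx$ are $0$ or $\pm h^2(z_i^2-z_i)$.

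Consequently the product of $\hat x$ at $b_2$ equals $-\tfrac14$. Every other product is a constant multiple of some $z_i^2-z_i$ plus an affine multiple of $2e^Tz-m$. Moreover,
$$\|\hat x\|^2=\nu^2+2h^2\sum_i(z_i^2-z_i),\qquad\nu^2:=\tfrac94+(m+1)h^2 .$$

Suppose that (10) holds with $t\le(n-11)/4$, that is, with $2t\le m-1$. Substitute $\hat x(z)/\nu$ and apply $\mathcal L$. The left side becomes $-\mathcal L(1+\sigma_{b_2})/(4\nu^2)<0$. The right side becomes $\mathcal L(\sigma_0)\ge0$. This is a contradiction.

2. We border a matrix by zeros, as Laurent and Vargas [15] did for copositive matrices. The $\mathcal P$-matrix
$$M'=\begin{pmatrix}1&0&1\\3&1&0\\0&3&1\end{pmatrix}$$
is a multiple of an example in [3, Sect. 6.1]. No positive diagonal $D$ makes $DM'$ PSD, since the principal $2\times2$ submatrices would require $4d_1\ge9d_2$, $4d_2\ge9d_3$ and $4d_3\ge d_1$.

The matrix $M=0\oplus M'$ has the same handicap as $M'$, so it is sufficient. Suppose that (10) holds for some $t$. For a unit vector $\xi\in\mathbb R^3$, evaluate it at $x=(\sqrt{1-s^2},\,s\xi)$, divide by $s^2$, and let $s\to0$. This gives $\xi^TDM'\xi\ge0$, where $D=\operatorname{diag}(1+\sigma_j(e_1))_{j=2}^4$ is positive and does not depend on $\xi$. This is impossible. □

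Part 2 shows that the convergence theorem of [3] does not extend from $\mathcal P$-matrices to all sufficient matrices. Part 1 shows, without any complexity assumption, that even for $\mathcal P$-matrices the first finite bound may require a relaxation of order linear in $n$.
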